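\documentclass[a4paper,UKenglish]{lipics-v2021}

\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ph}{\mathsf{ph}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Fit}{\mathsf{Fit}}

\title{Decomposing Timed Transducers: No Finite Basis, and a One-Clock Basis for Bursts of Bounded Duration}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Decomposing Timed Transducers}
\authorrunning{Claude}
\Copyright{Claude}
\keywords{generalized timed automata, timed transducers, prophetic automata, Elgot--Mezei theorem}
\ccsdesc[500]{Theory of computation~Timed and hybrid models}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
  Real-time logics are often compiled into automata by composing functional
  transducers, one for each modality. Without time, two kinds of components
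  suffice for every functional transducer: deterministic ones, which compute
  from the past, and prophetic ones, which compute from the future. The history
  and future clocks of generalized timed automata give both kinds a timed
  counterpart. We ask whether they still suffice.

  They do not, and adding finitely many components does not help. For every
  $k\ge1$, we give a total unambiguous timed transducer with $k+2$ clocks that
  is not a composition of deterministic transducers, prophetic transducers, and
  functional transducers with at most $k$ clocks. The same example gives a timed
  language that is unambiguous, has an unambiguous complement, and is accepted
  by no bounded two-way deterministic timed automaton.

  The example uses words in which events stay dense for a long time, and we show
  that this is necessary. Consider a functional transducer with ordinary clocks
  and non-diagonal guards. Fix a bound on the duration of bursts of events, but
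  none on their size. On such words in its domain, the transducer is effectively
  a composition of deterministic and prophetic transducers with at most one
  clock each.
\end{abstract}

\section{Introduction}

The theorem of Elgot and Mezei~\cite{EM65} says that every rational function on
finite words can be computed in two deterministic passes, one in each direction.
An infinite word has no end from which to start the backward pass. Its place is
taken by the \emph{prophetic} automata of Carton and Michel~\cite{CM03}, whose
state is determined by the suffix still to be read, and the theorem carries
over~\cite{Carton10}. So, when the output of a finite transducer does not depend
on its guesses, the guesses can be replaced by information flowing in one
direction at a time.

Akshay, Gastin, Govind and Srivathsan~\cite{AGGS24} translate Metric Interval
Temporal Logic (MITL) into compositions of functional \emph{generalized timed
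transducers} (GTT). Besides ordinary clocks, these have \emph{future clocks},
which hold a prediction of the time to a later event. They note that a GTT is
functional if it is deterministic, or if it is prophetic. For instance, their
transducer for the timed Next modality is prophetic: its state is the next
letter and its clock gives the time to that letter. Thus the model contains both
ingredients of a timed Elgot--Mezei theorem. Is every functional timed
transducer a composition of deterministic and prophetic ones? If not, can we add
finitely many modalities so that the compositional method reaches all of them?

One should not expect two passes to be enough. Alur and Henzinger~\cite{AH92}
showed that two-way deterministic timed automata gain power as they are allowed
more visits to each position. We therefore allow any finite number of passes.
Our results are as follows.

\begin{itemize}
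\item Both questions have a negative answer. For every $k\ge1$ there is a total
  unambiguous transducer with $k+2$ ordinary clocks that is not a composition of
  functional GTT, each of which is deterministic, or prophetic, or has at most
  $k$ clocks (Theorem~\ref{thm:negative}). The deterministic and prophetic
  components may have any number of clocks. The example also shows that the
  bounded two-way deterministic automata of~\cite{AH92} miss a language that,
  like its complement, has an unambiguous timed automaton with three clocks
  (Corollary~\ref{cor:two-way}).

\item The first question has a positive answer when bursts of events have bounded
  duration, for transducers with ordinary clocks and non-diagonal guards
  (Theorem~\ref{thm:positive}). Moreover, the only timed components needed are
  two one-clock tests, on the time since the last marked position and on the
  time to the next one. A burst may contain arbitrarily many events, so the
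  result covers words of bounded duration, suitably padded, as well as words of
  bounded variability. As a consequence, these components separate any two
  non-diagonal timed automata that are disjoint on such words
  (Corollary~\ref{cor:separation}).
\end{itemize}

Several Boolean-closed classes of timed languages have been obtained by combining
past and future information. Examples are the bounded two-way
automata~\cite{AH92}, event-clock automata~\cite{AFH99} and their recursive
version~\cite{HRS98}; see~\cite{TEMPORA} for a recent compositional translation
of MITL with past. These works show that a formalism translates into automata
together with its negation. We study the converse direction. The compositions in
our second result are a transducer form of recursive event-clock automata.

Hirshfeld and Rabinovich~\cite{HR07} proved, in continuous time, that finitely
many modalities of a general kind cannot express all counting properties.
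Counting properties can be computed in a single pass with enough clocks, whereas
our first result grants all such passes for free. For register automata with
equality and without guessing, a language is deterministic as soon as it and its
complement are nondeterministic~\cite{KLT21}. Our first result rules out the
timed analogue even when many passes are allowed.

\subparagraph*{Organization of the paper.}
Section~\ref{sec:prelims} recalls the model and defines cascades of transducers.
Section~\ref{sec:negative} gives the transducers that do not decompose, and
Section~\ref{sec:positive} gives the decomposition for bursts of bounded
duration.

\section{Preliminaries}\label{sec:prelims}

A \emph{timed word} is an infinite sequence $(a_0,\tau_0)(a_1,\tau_1)\cdots$ of
letters from a finite alphabet, with non-negative, non-decreasing and unbounded
timestamps. To \emph{compare} two numbers is to determine which of $<$, $=$, $>$
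holds between them.

\smallskip\noindent\textbf{Generalized timed transducers.}
A \emph{generalized timed automaton}~\cite{AGGJS23,AGGS24} has finitely many
states, \emph{history clocks} with values in $[0,+\infty]$, and \emph{future
clocks} with values in $[-\infty,0]$. A configuration consists of a state and a
valuation of the clocks. All clocks increase with time, and time may pass only
while the future clocks remain non-positive. A transition reads a letter and runs
a finite sequence of instructions. An instruction checks a guard, resets history
clocks to $0$, releases future clocks to arbitrary values, or permutes clocks of
the same kind. Guards compare clocks, or differences of clocks, with integers or
$\pm\infty$. Initial configurations are given by states and guards, and
acceptance is a B\"uchi condition. We do not impose the safety condition
of~\cite{AGGJS23}.

A GTT is such an automaton with one output letter on each transition. The output
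word has the same timestamps as the input word. A \emph{timed
automaton}~\cite{AD94}, or a \emph{timed transducer}, is the special case with
only history clocks, all initially $0$, where a transition compares single clocks
with natural numbers and then resets some clocks.

\begin{definition}
  A GTT is \emph{total} if every timed word has an accepting run,
  \emph{unambiguous} if every timed word has at most one, and \emph{functional}
  if all accepting runs on a word have the same output. It is
  \emph{deterministic} if it has at most one run on every finite timed word. In
  these four notions, runs start in initial configurations. A GTT is
  \emph{prophetic} if every timed word has at most one accepting run even when
  runs may start in arbitrary configurations.
\end{definition}

Deterministic and prophetic GTT are unambiguous, and hence functional.

\smallskip\noindent\textbf{Cascades.}
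A \emph{cascade} is a finite sequence of functional GTT, called its
\emph{stages}, each reading the output of the preceding one. It computes the
composition of their functions. It \emph{recognizes} a language $L$ if it is
defined on all words and its first output letter is $1$ exactly on the words of
$L$. A stage can copy its input to its output, and ignore parts of its input,
without changing its kind or its number of clocks. So cascades also cover all
expressions built with the composition and product operations of~\cite{AGGS24}.

\smallskip\noindent\textbf{Basic cascades.}
Let $P$ be a set of letters and $c\in\Nat$. The \emph{past test} for $P$ and $c$
labels each position with the comparison between $c$ and the time since the last
earlier position in $P$, or since time $0$ if there is none. It is computed by a
total deterministic GTT with one history clock. The \emph{future test} does the
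same with the time to the next later position in $P$, taken to be $\infty$ if
there is none. It is computed with one future clock, which is checked to be $0$
and released at every position in $P$. All configurations are initial and
accepting. Since time diverges, the clock must be $-\infty$ when no position in
$P$ remains, and so this GTT is total and prophetic.

An \emph{MSO relabelling} computes the new letter at each position by formulas of
monadic second-order logic over the untimed word. It is the composition of a
deterministic and a prophetic transducer, both total and without
clocks~\cite{CM03,Carton10}: the first writes the MSO type of the prefix and the
second finds that of the suffix. A cascade is \emph{basic} if it consists of MSO
relabellings, past tests and future tests. For example, the truth values of an
MITL formula are computed by a basic cascade, since MITL is contained in
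event-clock logic with automata modalities~\cite{Ho19}.

We will use MSO uniformization~\cite{Siefkes75}: from an MSO-definable relation
between $\omega$-words, one can construct an MSO relabelling that maps every word
in the domain of the relation to a related word.

\smallskip\noindent\textbf{Warps.}
A \emph{warp} is an increasing bijection $\sigma$ of $\RR$ with $\sigma(0)=0$ and
$\sigma(t+1)=\sigma(t)+1$. If a clock has a finite value $v$ at time $t$, its
\emph{stamp} is $t-v$. A warp acts on a run by mapping all timestamps and stamps,
and leaving infinite values unchanged. The usual invariance of timed automata
extends to GTT.

\begin{lemma}\label{lem:warp}
  A warp maps a run of a GTT, starting at any time in any configuration, to a run
  with the same transitions.
\end{lemma}
\begin{proof}
  For every integer $c$, the differences $t-t'$ and $\sigma(t)-\sigma(t')$
  compare with $c$ in the same way. On finite clock values, guards and sign
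  conditions are such comparisons among the stamps and the current time. Delays
  do not change stamps. A reset sets a stamp to the current time, a release
  chooses a stamp, and a permutation exchanges stamps. All of these commute with
  $\sigma$.
\end{proof}

\section{Transducers that do not decompose}\label{sec:negative}

Fix $d\ge2$. We construct a language $L_d$ that can be decided unambiguously with
$d+1$ clocks, and for which stages with fewer than $d$ clocks are of no help.

\subparagraph*{Overview of our solution.}
Our words have a head and a tail. The head lists the tuples $(t,\dots,t)$ in
increasing order, and the tail lists the integer tuples of sum $0$. The timing
between head and tail applies an increasing map $p_j$ to coordinate $j$. The
question is the parity of the first $t$ at which $p_1(t)+\dots+p_d(t)$ reaches
$0$, up to rounding. An automaton can guess this $t$ and check it. A cascade has
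to search for it, since each stage learns only finitely many values of the maps.

We answer the stages as an adversary would answer a binary search. A
deterministic stage asks about arguments chosen by the head, and a prophetic
stage asks about values chosen by the tail. In both cases we move the crossing
away from the questions. A general functional stage may guess the crossing. But
with fewer than $d$ clocks it misses one of the maps altogether, and we use that
map to move the crossing.

\subparagraph*{The language.}
The letters are $a_1,\dots,a_d$, $b_1,\dots,b_d$, $\bullet$, $\#$ and $\$$. Cut
the word after every $\#$ and every $\$$. The finite pieces are its \emph{blocks}
$B_0,B_1,\dots$. For a position $e\in B_m$, let $f(e)$ be the first position
$e'\in B_{m+1}$ with $\tau_{e'}-\tau_e\ge1$, or the last position of $B_{m+1}$ if
there is none. The \emph{thread} of $e$ is the sequence $e,f(e),f(f(e)),\dots$,
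continued as long as there are blocks. The map $f$ is non-decreasing, so threads
may merge but never cross.

The \emph{head} of the word is its prefix up to and including the first $\$$, and
the \emph{tail} is the rest. A $d$-tuple of threads \emph{wins} if there is a
block of the tail in which, for every $j$, the $j$-th thread is at or after a
letter $b_j$ of that block. A position $i$ of the head is \emph{winning} if there
are positions $e_1,\dots,e_d\le i$, labelled $a_1,\dots,a_d$ respectively, whose
threads win. A word without $\$$ has no winning position. Let $L_d$ be the set of
words whose first winning position exists and lies in a block of even index.

\begin{lemma}\label{lem:upper}
  The language $L_d$ and its complement are accepted by unambiguous timed
  automata with $d+1$ clocks.
\end{lemma}
\begin{proof}
  A thread can be followed deterministically with one clock, reset at the
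  positions of the thread, and a flag telling whether the thread has already
  visited the current block. The same resources follow the rightmost thread
  started by the letters $a_j$ read so far. Indeed, a new $a_j$ takes over if
  there is no thread yet or if the old thread has visited the current block, and
  is ignored otherwise. A position is winning iff the $d$ rightmost threads
  started up to it win. For given threads, finitely many flags detect at the end
  of each block whether they win in that block.

  The automaton follows the $d$ rightmost threads and guesses the first winning
  position $i$. This position must carry some $a_j$. From $i$ on, the automaton
  keeps the $d$ threads obtained strictly before $i$, follows the thread of $i$
  with the extra clock, and starts no more threads. It checks that the old tuple
  does not win, and that the tuple wins when its $j$-th thread is replaced by the
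  thread of $i$. These two conditions hold iff $i$ is the first winning position.
  If the automaton never makes a guess, it checks that there is no $\$$ or that
  the tuple obtained at the first $\$$ does not win.

  All checks are deterministic safety or reachability conditions, so every word
  has exactly one accepting run. Allowing only guesses in even blocks gives
  $L_d$. Allowing only the other runs gives its complement.
\end{proof}

\subparagraph*{A family of inputs.}
Let $n\ge1$. Choose increasing affine maps
$\iota_1,\dots,\iota_d\colon[-n,n]\to(0,1/2)$ with disjoint images. A \emph{full
block} of index $m$ has a position at time $m+\iota_j(s)$ for every $j$ and every
integer $s\in[-n,n]$, and ends with $\#$ at time $m+1/2$. Its other letters are
$\bullet$ unless stated otherwise.

The head $u$ consists of the full blocks of index $n+t$, for $t=-n,\dots,n$.
Block $n+t$ carries $a_j$ at fractional part $\iota_j(t)$, for every $j$, and the
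last block ends with $\$$ in place of $\#$. The tail $v$ starts after time
$T=2n+1$. It has one full block for each integer vector $y\in[-n,n]^d$ of sum
$0$, carrying $b_j$ at fractional part $\iota_j(y_j)$. Each later block, of index
$m$, is a single $\#$ at time $m+1/2$.

Let $p=(p_1,\dots,p_d)$ be a tuple of increasing bijections of $[-n,n]$. Let
$\sigma_p$ be the warp that maps $m+\iota_j(s)$ to $m+\iota_j(p_j(s))$, for all
integers $m$, all $j$ and all reals $s\in[-n,n]$, and that fixes all other
numbers. Define
\[
  w_p \;=\; u\cdot\sigma_p^{-1}(v).
\]
All the words $w_p$ have the same sequence of letters.

\begin{lemma}\label{lem:membership}
  Let $t$ be the least integer in $[-n,n]$ with
  $\sum_j\lceil p_j(t)\rceil\ge0$. Then $w_p\in L_d$ iff $n+t$ is even.
\end{lemma}
\begin{proof}
  A thread keeps its fractional part inside the head, and also inside the full
  blocks of the tail. In between, the thread of the $a_j$ in block $n+s$ moves to
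  the position that corresponds to the least integer $y$ with $p_j^{-1}(y)\ge s$,
  that is, to $y=\lceil p_j(s)\rceil$. So the end of block $n+s$ is winning iff
  $(\lceil p_j(s)\rceil)_j$ dominates an integer vector of $[-n,n]^d$ with sum
  $0$. This holds iff its own sum is non-negative.
\end{proof}

A \emph{point} is a pair $(j,s)$ with $1\le j\le d$ and $s\in[-n,n]$. The
\emph{points of a run} are those $(j,s)$ such that some stamp at time $T$ has
fractional part $\iota_j(s)$. A run with $K$ clocks has at most $K$ points, and
it depends on $p$ only through them. For an untimed word $\alpha$, we write
$w_p[\alpha]$ for the word with the letters of $\alpha$ and the timestamps of
$w_p$.

\begin{lemma}\label{lem:transfer}
  Let $\rho$ be an accepting run of a GTT on $w_p[\alpha]$. Suppose that
  $p'_j(s)=p_j(s)$ for all points $(j,s)$ of $\rho$. Then there is an accepting
  run on $w_{p'}[\alpha]$ with the same transitions.
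\end{lemma}
\begin{proof}
  The warp $\sigma_{p'}^{-1}\circ\sigma_p$ maps the tail of $w_p$ to that of
  $w_{p'}$. It fixes $T$ and all stamps of $\rho$ at time $T$. Keep $\rho$ up to
  time $T$ and apply Lemma~\ref{lem:warp} to the rest.
\end{proof}

\subparagraph*{Windows.}
The adversary keeps the maps undecided on a small interval around the crossing.

\begin{definition}
  Let $r\ge1$, $t$ and $y_1,\dots,y_d$ be integers with $\sum_jy_j=0$ and
  $[t-r,t+r]\subseteq[-n,n]$. Let $p$ satisfy $p_j(t+s)=y_j+s$ for all $j$ and
  all $|s|\le r$. The \emph{window} with \emph{base} $p$, \emph{centre} $(t,y)$
  and \emph{radius} $r$ is the set of tuples of increasing bijections that agree
  with $p$ outside $(t-r,t+r)$. It \emph{settles} a point $(j,s)$ \emph{on the
  left} if $|s-t|\ge r$, and \emph{on the right} if $|s-y_j|\ge r$.
\end{definition}

If $(j,s)$ is settled on the left, then $p'_j(s)$ is the same for all members
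$p'$ of the window. If it is settled on the right, then $(p'_j)^{-1}(s)$ is the
same for all members.

\begin{lemma}\label{lem:both}
  A window of radius at least $2$ has members $p,p'$ such that exactly one of
  $w_p$ and $w_{p'}$ belongs to $L_d$.
\end{lemma}
\begin{proof}
  For the base $p$, the integer of Lemma~\ref{lem:membership} is $t$. Obtain $p'$
  by changing $p_1$ inside $(t-2,t+1)$ so that $p'_1(t)=y_1-1$. For $p'$, that
  integer is $t+1$.
\end{proof}

\begin{lemma}\label{lem:shrink}
  Let $K,r\ge1$, let $W$ be a window with base $p$ and radius $2Kdr$, and let
  $1\le j_0\le d$. Consider at most $K$ points, each to be settled on a
  prescribed side. There is a window $W'\subseteq W$ of radius $r$ that settles
  them, and whose base $p'$ satisfies $p'_j=p_j$ for all $j\ne j_0$.
\end{lemma}
\begin{proof}
  Let $(t,y)$ be the centre of $W$. For each of the $K+1$ shifts
  $c\in\{0,2r,\dots,2Kr\}$, consider the centre $(t',y')$ given by
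  \[
    t'=t+c,\qquad y'_j=y_j+c\quad(j\ne j_0),\qquad y'_{j_0}=y_{j_0}-(d-1)c.
  \]
  The $y'_j$ have sum $0$. Since $d\ge2$, the intervals $(t'-r,t'+r)$ for
  different shifts are disjoint, and so are the intervals $(y'_j-r,y'_j+r)$ for
  each fixed $j$. Hence each point excludes at most one shift. Take a shift that
  is not excluded.

  It remains to define $p'_{j_0}$. Let it agree with $p_{j_0}$ outside
  $(t-2Kdr,t+2Kdr)$, map $t'+s$ to $y'_{j_0}+s$ for $|s|\le r$, and be affine on
  the two remaining intervals. Both $c+r$ and $(d-1)c+r$ are smaller than $2Kdr$.
  So $p'_{j_0}$ is an increasing bijection, and the new window is contained
  in~$W$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:negative}
  Let $k\ge1$. The language $L_{k+1}$ is not recognized by any cascade in which
  every stage is deterministic, or prophetic, or has at most $k$ clocks.
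  Consequently, there is a total unambiguous timed transducer with $k+2$ clocks
  whose function is not computed by any such cascade.
\end{theorem}
\begin{proof}
  Let $d=k+1$, and suppose that such a cascade recognizes $L_d$. Let it have $h$
  stages with at most $K\ge1$ clocks each, and put $n=2(2Kd)^h$. For
  $\ell=0,\dots,h$ we find a window $W_\ell$ of radius $2(2Kd)^{h-\ell}$ and an
  untimed word $\alpha_\ell$ such that the first $\ell$ stages map $w_p$ to
  $w_p[\alpha_\ell]$ for all $p\in W_\ell$. For $\ell=h$ this contradicts
  Lemma~\ref{lem:both}.

  The window $W_0$ has the identity maps as its base and $(0,0)$ as its centre.
  Suppose we have $W_\ell$, with $\ell<h$. For every $p\in W_\ell$, stage
  $\ell+1$ has an accepting run $\rho_p$ on $w_p[\alpha_\ell]$. It suffices to
  find $W_{\ell+1}\subseteq W_\ell$ of the required radius, and one $p\in W_\ell$,
  such that all members of $W_{\ell+1}$ agree with $p$ on the points of $\rho_p$.
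  Lemma~\ref{lem:transfer} and functionality then show that the stage outputs the
  same letters throughout $W_{\ell+1}$.
  \begin{description}
  \item[Deterministic stage.] The words $w_p[\alpha_\ell]$ coincide up to time
    $T$, so all the runs $\rho_p$ have the same points. Settle them on the left by
    Lemma~\ref{lem:shrink}, and take for $p$ the base of the new window.

  \item[Prophetic stage.] Apply $\sigma_p$ to the part of $\rho_p$ from time $T$
    on. By Lemma~\ref{lem:warp} this gives an accepting run on $v$, relabelled by
    the corresponding suffix of $\alpha_\ell$. This word does not depend on $p$,
    and so neither does the run. Hence the set of all $(j,p_j(s))$, for $(j,s)$ a
    point of $\rho_p$, is the same for all $p\in W_\ell$. Settle this set on the
    right, and take for $p$ the base of the new window.

  \item[Stage with at most $k$ clocks.] Take for $p$ the base of $W_\ell$. The
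    run $\rho_p$ has fewer than $d$ points, so some index $j_0$ occurs in none of
    them. Settle the points on the left by Lemma~\ref{lem:shrink}, using this
    $j_0$. On these points, all members of $W_{\ell+1}$ agree with the new base,
    which agrees with $p$.
  \end{description}
  For the second statement, take the union of the two automata of
  Lemma~\ref{lem:upper}, over the same clocks. Let the first always output $1$
  and the second always output $0$.
\end{proof}

In particular, take MITL and add finitely many modalities, each given by a
functional GTT. Some $L_d$ remains undefinable.

The same adversary works against two-way automata~\cite{AH92}. In a \emph{two-way
deterministic timed automaton}, the reading head moves left or right at each
step. A clock holds the timestamp of the position where it was last reset,
initially $0$, and guards compare its distance from the current timestamp with
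integers. Acceptance depends only on the sequence of transitions. The automaton
is \emph{bounded} if, for some $h$, it visits each position at most $h$ times.

\begin{corollary}\label{cor:two-way}
  The language $L_2$ and its complement have unambiguous timed automata with
  three clocks, but no bounded two-way deterministic timed automaton accepts
  $L_2$.
\end{corollary}
\begin{proof}
  The first part is Lemma~\ref{lem:upper}. Consider a two-way automaton with at
  most $K\ge1$ clocks and bound $h$, and let $n=2(4K)^{2h}$. On $w_p$, it crosses
  between head and tail at most $2h$ times. A guard between two positions on the
  same side does not depend on $p$. In particular, all runs coincide up to the
  first crossing.

  Suppose that the runs for all members of a window coincide up to some crossing.
  The clocks then hold the same positions in all these runs. Such a position is a
  $\#$ or a $\$$, whose timestamp is fixed by every $\sigma_p$, or it has
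  fractional part $\iota_j(s)$ in $u$ or in $v$. Use Lemma~\ref{lem:shrink} to
  settle $(j,s)$ on the left for a position of $u$, and on the right for a
  position of $v$. Now every guard between a stored position and any other
  position has the same value throughout the window. So the runs coincide up to
  the next crossing, or forever if there is none. We end with a window of radius
  at least $2$ on which all runs coincide, and conclude by Lemma~\ref{lem:both}.
\end{proof}

\section{Decomposition for bursts of bounded duration}\label{sec:positive}

In the words $w_p$, many events occur in each time unit, and this goes on for many
time units. We now show that a timed transducer decomposes as soon as these two
things do not happen together.

\begin{definition}
  Let $M,N\ge1$. A position $i$ of a timed word is \emph{quiet} if $i<N$ or
  $\tau_i-\tau_{i-N}>M$. The word is \emph{$(M,N)$-bursty} if for every position
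  $e$ there is a quiet position $i\le e$ with $\tau_e-\tau_i<N$.
\end{definition}

A word with at most $N$ events in every closed interval of length $M$ is bursty,
since all its positions are quiet. So is a sequence of arbitrary finite words,
each of duration less than $N$, separated by delays greater than $M$.

For the rest of this section we fix $M$, $N$, and a timed transducer $\Tt$ with
$k$ clocks and constants at most $M$. We assume that $\Tt$ is functional on
$(M,N)$-bursty words. We regard time $0$ as a position $-1$ at which all clocks
are reset. By a product with a deterministic finite automaton, we may assume that
the state of $\Tt$ \emph{records}, for each clock, which of the last $N$ positions
saw its last reset, if any did.

\subparagraph*{Overview of our solution.}
We cut the word at its quiet positions, and cut each piece into rows of one time
unit, as is done in time-bounded verification~\cite{ORW09}. The rows of a piece
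interact only through a bounded tuple of fractional parts, those of the resets
that survive a row. A run exists if one tuple suits all rows. We search for such
a tuple by visiting the rows cyclically, and letting each row raise the current
tuple minimally to one that suits it.

This search may need unboundedly many rounds, but we do not wait for it to end.
As the tuples only increase, their order relative to the tuple of a true run
changes boundedly often. In a round without such a change, the rows can be
retimed so that their separate choices form a run, while the true run remains a
run. Functionality then forces the outputs of this round to be correct. So a
majority vote over boundedly many rounds gives the output, although the cascade
may never find a run on the given word.

\subparagraph*{Minimal tuples.}
A row may have several minimal ways to raise a tuple. We first bound their number.
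Tuples are ordered coordinatewise. The proof uses the standard ranking of merging
runs of a deterministic automaton by seniority.

\begin{lemma}\label{lem:minimal}
  For every MSO formula $\psi(y_1,\dots,y_K)$ one can compute a number $B$ with
  the following property. In every finite word, the set of tuples of positions
  $y_1\le\dots\le y_K$ that satisfy $\psi$ has at most $B$ minimal elements.
\end{lemma}
\begin{proof}
  Take a complete deterministic automaton for $\psi$, with states $S$ and
  transition function $\delta$. It reads each letter together with the set of
  variables placed on it. Fix a word $c_1\cdots c_L$. Choose bijections
  $\rk_0,\dots,\rk_L\colon S\to\{1,\dots,|S|\}$ such that
  \[
    \rk_i\bigl(\delta(s,(c_i,\emptyset))\bigr)\le\rk_{i-1}(s)
    \qquad\text{for all } s\in S.
  \]
  To get $\rk_i$, list first the states that have a predecessor under
  $(c_i,\emptyset)$, ordered by the least rank of such a predecessor, and then
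  the other states.

  For a tuple $y$, the \emph{colour} of $i\in\{0,\dots,L\}$ is the number of $j$
  with $y_j\le i$, paired with the rank $\rk_i$ of the state reached after $i$
  letters. When the colour changes, either the first component increases, or it
  stays and the second decreases. So the list of successive colours is determined
  by the set of colours that occur. There are at most $B=2^{(K+1)|S|}$ lists.

  Suppose that $y$ and $y'$ satisfy $\psi$ and have the same list. Let $g(i)$ and
  $g'(i)$ be the indices in this list of their colours at $i$. The functions $g$
  and $g'$ agree at $0$ and at $L$, and increase by $0$ or $1$ at each step.
  Hence, on each pair $\{i-1,i\}$, the function $\max(g,g')$ coincides with $g$ or
  with $g'$. The colour at $i$ determines the state and the variables placed so
  far. Therefore $\max(g,g')$ describes an accepting run, and its tuple is
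  $\min(y,y')$. If $y$ and $y'$ are both minimal, they are equal.
\end{proof}

\subparagraph*{Segments, rows and schemes.}
Let $w$ be a bursty word with quiet positions $0=s_0<s_1<\cdots$. Its $m$-th
\emph{segment} consists of the positions $e$ with $s_m\le e<s_{m+1}$. Relative to
this segment, we write the timestamp of any position $e$ as
\[
  \tau_e=\tau_{s_m}+\row(e)+\ph(e),
\]
with an integer $\row(e)$ and a \emph{phase} $\ph(e)\in[0,1)$. The positions of
the segment fall into \emph{rows} $0,\dots,N-1$, some of which may be empty. A
\emph{pebble} is a label that occurs at most once in each segment.

\begin{lemma}\label{lem:annotate}
  On bursty words, a basic cascade can label every position $e$, in segment $m$
  say, with the following information:
  \begin{enumerate}
  \item whether $e$ is quiet, whether $\tau_e=\tau_{e-1}$, and the number
    $\row(e)$;
  \item the comparisons of $\tau_e-\tau_{s_m-\ell}$ with $0,\dots,M$, for
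    $1\le\ell\le N$ and $s_m-\ell\ge-1$;
  \item given a pebble, the comparison of $\ph(e)$ with the phase of the pebbled
    position of the segment.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (1), label the positions modulo $N$. Past tests on these labels find the
  quiet positions. Past tests on all positions and on the quiet positions give
  the rest. For (2), mark position $s_m-\ell$ with $(\ell,m\bmod(N+1))$. The next
  position with this mark is $s_{m+N+1}-\ell\ge s_{m+1}$. So a past test at $e$
  measures the required distance, also when $s_m-\ell=-1$. For (3), a past or a
  future test compares the distance between $e$ and the pebble with the difference
  of their rows.
\end{proof}

A scheme describes a run at the boundaries of the rows, leaving the actual phases
open. Formally, a \emph{scheme} consists of a number $K\le kN$, states
$q_0,\dots,q_N$ of $\Tt$, one \emph{acceptance bit} per row, and an \emph{address}
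for each clock at each boundary $n\in\{0,\dots,N\}$. An address at boundary $n$ is
$\bot$ or a pair $(n',j)$ with $0\le n'<n$ and $0\le j\le K$. There are finitely
many schemes.

A \emph{proposal} for the scheme is a tuple $\xi$ of reals with
$0<\xi_1<\dots<\xi_K<1$. We put $\xi_0=0$. In segment $m$, under the proposal
$\xi$, the address $(n',j)$ stands for a last reset at time $\tau_{s_m}+n'+\xi_j$.
The address $\bot$ stands for a last reset before the segment, at the position
recorded in $q_0$. If $q_0$ records none, it stands for a value greater than $M$.
We discard schemes in which $q_0$ records a position before $-1$.

\begin{definition}
  A \emph{witness} for $\xi$ in row $n$ is a path of $\Tt$ from $q_n$ to $q_{n+1}$
  that reads the letters of row $n$ and satisfies the following conditions.
  \begin{itemize}
  \item Its guards hold when the clocks start as described by the addresses at
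    boundary $n$.
  \item A clock that it does not reset has the same address at boundaries $n$ and
    $n+1$. Any other clock has at boundary $n+1$ an address $(n,j)$ such that
    $\xi_j$ is the phase of its last reset.
  \item One of its transitions enters an accepting state iff the bit of row $n$
    is set.
  \end{itemize}
  We say that $\xi$ \emph{fits} row $n$ if it has a witness there. A scheme is
  \emph{realized} in a segment if some proposal fits all rows and has only phases
  of positions of the segment as its coordinates.
\end{definition}

A run of $\Tt$ on $w$ gives a realized scheme in every segment. The proposal lists
the non-zero phases of the last resets of each clock in each row, and the
witnesses are the pieces of the run.

\begin{remark}\label{rem:local}
  Whether a path is a witness depends only on the letters of the row, on items (1)
  and (2) of Lemma~\ref{lem:annotate}, and on the comparisons between the phases
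  in the row and $\xi_0,\dots,\xi_K$. Indeed, at a position $e$ of row $n$, a clock
  last reset in this row is $0$ or lies in $(0,1)$, according to whether time has
  passed since. Any other clock has the value $n-n'+\ph(e)-\xi_j$ if its address
  is $(n',j)$. If its address is $\bot$, it is covered by item (2) or exceeds $M$.
  A finite automaton can check all the conditions from these data.
\end{remark}

\subparagraph*{Searching for a proposal.}
A \emph{chain of $R$ rounds} is a sequence of proposals
$\xi^0\le\xi^1\le\dots\le\xi^{RN-1}$ such that $\xi^t$ fits row $t\bmod N$. Its
round $r$ consists of $\xi^{rN},\dots,\xi^{rN+N-1}$.

\begin{lemma}\label{lem:chain}
  For every scheme and every $R$, one can construct a basic cascade that does the
  following in each segment of a bursty word. It either reports failure, or writes
  a witness for each proposal of some chain of $R$ rounds. It does not fail if the
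  scheme is realized in the segment.
\end{lemma}
\begin{proof}
  We describe a search tree of bounded size, and then explain how to compute it.

  \emph{Cells.} The phases in row $n$, together with $0$, split $[0,1)$ into
  singletons and open intervals. We call these the \emph{cells} of row $n$, and
  order them from left to right. By Remark~\ref{rem:local}, the witnesses for a
  proposal depend only on the cells of its coordinates. Let $\Fit_n$ be the set of
  tuples of cells of the proposals that fit row $n$. A non-decreasing tuple of
  cells contains a proposal iff it avoids $\{0\}$ and repeats no singleton. Write
  the row as a finite word, with one extra position for each cell followed by the
  labelled positions in that cell. Then $\Fit_n$ is MSO-definable in this word. A
  tuple of lower bounds can be marked in the word as well. So, by
  Lemma~\ref{lem:minimal}, the part of $\Fit_n$ above any given tuple of cells has
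  at most $B$ minimal elements, where $B$ does not depend on the input.

  \emph{The tree.} Let $F$ be the set of phases of the positions of the segment;
  it contains $0$. Let $H=(RN+1)K$, and let $\varepsilon>0$ be such that distinct
  elements of $F\cup\{1\}$ are more than $(H+1)\varepsilon$ apart. All coordinates
  below have the form $s+c\varepsilon$, with $s\in F$ and an integer
  \emph{offset} $0\le c\le H$.

  The root is the proposal $(\varepsilon,2\varepsilon,\dots,K\varepsilon)$. Let
  $\zeta$ be a node at depth $t<RN$, and let $n=t\bmod N$. It has one child $\xi$
  for each minimal element $C$ of the part of $\Fit_n$ that is at or above the
  cells of $\zeta$. This child is defined, for $j=1,\dots,K$, by
  \[
    \xi_j=\begin{cases}
      s & \text{if } C_j=\{s\},\\
      \max(\zeta_j,\ s+\varepsilon,\ \xi_{j-1}+\varepsilon) & \text{if } C_j=(s,s').
    \end{cases}
  \]
  The largest offset grows by at most $K$ from parent to child, so it never
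  exceeds $H$. We have $\xi_j\in C_j$ by induction on $j$: in the second case
  $\zeta_j$, $s$ and $\xi_{j-1}$ are smaller than $s'$, and adding $\varepsilon$
  does not reach the next element of $F\cup\{1\}$. Since $C$ avoids $\{0\}$ and
  repeats no singleton, $\xi$ is a proposal. It fits row $n$, and $\zeta\le\xi$.
  Thus a branch that reaches depth $RN$ gives, without its root, a chain of $R$
  rounds.

  Suppose that the scheme is realized, by a proposal $\xi^*\in F^K$. The root is at
  most $\xi^*$. Let $\zeta\le\xi^*$ be a node of depth less than $RN$. The cells of
  $\xi^*$ belong to $\Fit_n$ and are at or above those of $\zeta$, so one of the
  minimal tuples $C$ is at or below them. The corresponding child satisfies
  $\xi_j\le\xi^*_j$, by induction on $j$. This is clear if $C_j$ is a singleton. If
  $C_j=(s,s')$, then $\xi^*_j$ is an element of $F$ greater than $s$ and than
  $\xi^*_{j-1}$, so it is at least each of the three terms of the maximum. Hence
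  some branch reaches depth $RN$.

  \emph{The cascade.} The tree has bounded depth and degree. We store a coordinate
  $s+c\varepsilon$ as a pebble on a position of phase $s$, together with $c$. Such
  numbers compare lexicographically, so the value of $\varepsilon$ is not needed.
  Given a node, Lemma~\ref{lem:annotate}(3) locates its coordinates among the
  cells of the row. An MSO relabelling then enumerates the minimal tuples $C$ in
  lexicographic order. It stores each of their cells as a pebble for its left end
  and a bit for its kind, using $s_m$ for the left end $0$. Another use of
  Lemma~\ref{lem:annotate}(3) compares these pebbles with the earlier ones, and a
  relabelling computes the children. All segments are treated at the same time.

  After $RN$ levels, a last relabelling takes the first branch of depth $RN$, or
  reports failure. For each proposal on the branch, it writes the
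  lexicographically least witness on the positions of the corresponding row. This
  is MSO-definable by Remark~\ref{rem:local}.
\end{proof}

\subparagraph*{Most rounds are correct.}
Call a sequence of schemes, one for each segment, \emph{accepting} if the first
scheme starts in an initial state, the last state of each scheme is the first
state of the next, and infinitely many acceptance bits are set. The witnesses of
one round of a chain form a path that reads the whole segment. We call its output
the \emph{output of the round}.

\begin{lemma}\label{lem:majority}
  Let $w$ be a bursty word with an accepting run $\rho^*$ of $\Tt$. Consider an
  accepting sequence of schemes and, in each segment, a chain of $R>2k(k+2)N^2$
  rounds for its scheme, with witnesses. In each segment, all but at most
  $2k(k+2)N^2$ rounds have the same output as $\rho^*$.
\end{lemma}
\begin{proof}
  Consider segment $m$. Let $\xi^*$ be the proposal given by $\rho^*$; it may
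  belong to a different scheme from the chain. Let $E$ consist of the coordinates
  of $\xi^*$, and of the phases of the $N$ positions before $s_m$ and the $N$
  positions before $s_{m+1}$. Here we include position $-1$ and omit smaller ones.
  Then $|E|\le(k+2)N$.

  Call a round \emph{good} if, for every $j$ and every $s\in E$, the comparison
  of $\xi^t_j$ with $s$ is the same for all proposals $\xi^t$ of the round. Along
  the chain, each of these comparisons changes at most twice. So at most
  $2k(k+2)N^2$ rounds are not good.

  Choose an arbitrary good round in every segment. Let $\rho$ be the concatenation
  of the witnesses of the chosen rounds. It is a path of $\Tt$ from an initial
  state, with infinitely many accepting states, that reads the letters of $w$. We
  construct a bursty word $w'$ with the same letters on which the transitions of
  $\rho$ and those of $\rho^*$ both form runs. By functionality they have the same
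  output letters, and this proves the lemma.

  Let $r$ be the round chosen in segment $m$. For each row $n$, the proposals
  $\xi^{rN+n}$ and $\xi^{rN}$ are strictly increasing and are placed in the same
  way relative to $E$. So there is an increasing bijection $\pi_n$ of $[0,1)$ that
  fixes every element of $E$ and maps $\xi^{rN+n}$ to $\xi^{rN}$. We obtain $w'$ by
  applying $\pi_n$ to the phases in row $n$, for all rows of all segments.

  Each $s_m$ keeps its timestamp. So do the $N$ positions before it: such a
  position, if it lies in segment $m'$, is among the $N$ positions before
  $s_{m'+1}$. Inside a segment, rows and the order of timestamps are unchanged.
  Hence $w'$ is a timed word, every $s_m$ is still quiet, and $w'$ is bursty. We
  keep the segments of $w$ when speaking of $w'$. The comparisons in item (2) of
  Lemma~\ref{lem:annotate} are unchanged, because $\pi_n$ fixes the phases of the
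  positions $s_m-\ell$.

  By Remark~\ref{rem:local}, a witness for $\xi$ in row $n$ of $w$ is a witness for
  $\pi_n(\xi)$ in row $n$ of $w'$. So, in each segment of $w'$, all pieces of $\rho$
  are witnesses for the single proposal $\xi^{rN}$, and all pieces of $\rho^*$ are
  witnesses for $\xi^*$. Along either path, induction on the rows now shows that
  every address $(n',j)$ gives the actual time of the last reset in $w'$. The
  address $\bot$ is also read correctly. If $q_0$ records a position, that is the
  position of the last reset. If it records none, the reset came before position
  $s_m-N$, and the clock exceeds $M$ since $s_m$ is quiet. Therefore all guards of
  both paths hold on $w'$.
\end{proof}

Putting the lemmas together gives the second main result.

\begin{theorem}\label{thm:positive}
  Let $M,N\ge1$, and let $\Tt$ be a timed transducer with constants at most $M$
  that is functional on $(M,N)$-bursty words. One can construct a basic cascade
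  that agrees with $\Tt$ on every $(M,N)$-bursty word accepted by $\Tt$. In
  particular, every stage is total, is deterministic or prophetic, and has at most
  one clock.
\end{theorem}
\begin{proof}
  Let $R=4k(k+2)N^2+1$. The cascade first applies Lemma~\ref{lem:chain} to every
  scheme. If $\Tt$ accepts the input, an accepting run gives an accepting sequence
  of realized schemes, and none of these fails in its segment. Being an accepting
  sequence of schemes that do not fail is an MSO property of the labelled word. By
  uniformization, a relabelling selects such a sequence, not necessarily the one
  of a run. By Lemma~\ref{lem:majority}, in each segment more than half of the
  rounds written for the selected scheme have the correct output. A last
  relabelling takes the majority at each position, with a default letter where
  there is none.
\end{proof}

\begin{corollary}\label{cor:separation}
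  Let $\mathcal{A}_0$ and $\mathcal{A}_1$ be timed automata with constants at most
  $M$ that accept no common $(M,N)$-bursty word. One can construct a basic cascade
  whose language contains every $(M,N)$-bursty word accepted by $\mathcal{A}_1$,
  and none accepted by $\mathcal{A}_0$. In particular, if a language and its
  complement have such automata, then it coincides on $(M,N)$-bursty words with
  the language of a basic cascade.
\end{corollary}
\begin{proof}
  Apply Theorem~\ref{thm:positive} to the union of the two automata, where
  $\mathcal{A}_i$ always outputs~$i$.
\end{proof}

\begin{remark}
  The length of the cascade must grow with $N$, even for a fixed transducer. For
  $d=2$, the words $w_p$ of Section~\ref{sec:negative} have $O(n^2)$ full blocks,
  so they are $(1,N)$-bursty for all $N$ beyond some bound in $O(n^2)$. The proof
  of Theorem~\ref{thm:negative} uses only these words, and defeats $h$ one-clock
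  stages with $n=2\cdot4^h$. So a basic cascade that decides $L_2$ on
  $(1,N)$-bursty words has $\Omega(\log N)$ stages.
\end{remark}

\section{Conclusion}

We have shown that deterministic and prophetic GTT do not generate all total
unambiguous timed transducers, even together with all functional GTT having a
bounded number of clocks. For timed transducers with ordinary clocks and
non-diagonal guards, the obstacle lies in long bursts. Once their duration is
bounded, finite-state relabellings and the two event-clock tests generate every
functional transducer on its domain.

Some questions remain. Our smallest counterexample has three clocks, and we do not
know whether functional transducers with one or two clocks always decompose. We
have proved Theorem~\ref{thm:positive} only when the given transducer has no
future clocks, and the cascade it builds is far longer than our logarithmic lower
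bound. Finally, we do not know whether one can decide if a given total functional
transducer is a cascade of deterministic and prophetic stages.

\end{document}
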